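# Nearly instance-optimal elicitation with general additive value models and holistic pair-wise questions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiple criteria analysis; Preference elicitation; Robust ordinal regression; Instance optimality; Smoothed analysis

## Abstract

Suppose that an analyst knows a decision maker's additive value function and asks the fewest pair-wise questions, $C$, that make one of $N$ alternatives necessarily best under the general additive model. We show that this knowledge saves at most a factor polynomial in $\log N$ and the number $n$ of attributes. We assume error-free answers and strictly increasing partial value functions, and we allow fictitious alternatives in the questions. On every problem, a polynomial-time randomized procedure obtains a necessarily best alternative with $O(n^2(C+1)\log n\log^2N)$ questions in expectation. A similar guarantee holds for ranking, up to a prescribed fraction of the pairs. Some problems force a factor of order $\log N$, others one of order $n^{1/3}/\log n$, and without fictitious alternatives the factor can be of order $N$. When evaluations in $[0,1]$ receive independent Gaussian noise of standard deviation $\sigma\le1$, the worst-case number of questions needed for choice is $\min\{N,n^{3/2}/\sigma\}$, up to logarithmic factors.

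## 1. Introduction

We study how many holistic pair-wise questions a Decision Maker (DM) must answer before a recommendation on $N$ alternatives with $n$ attributes follows from additivity and monotonicity alone. In Robust Ordinal Regression (ROR), an alternative is necessarily preferred to another if all additive value functions compatible with the answers rank it at least as high (Greco, Mousseau, & Słowiński, 2008). Spliet and Tervonen (2014) characterized the inferences from one statement and gave sufficient conditions for several. They showed that one unconstrained interval on one attribute can block an inference, and they doubted that the model can support decisions by itself.

Their analysis takes the statements as given, but an analyst can select the questions. Heuristics for doing so have been compared by simulation (Branke, Corrente, Greco, & Gutjahr, 2017; Ciomek, Kadziński, & Tervonen, 2017). The closest guarantee known to us is due to Cohen-Addad et al. (2025), who build on Kane, Lovett, Moran, and Zhang (2017). They optimize an unknown linear function over $N$ points of $\{0,1\}^d$ with $O(d\log^2d\log N)$ comparisons. A general additive model has one parameter per distinct evaluation, so $d$ can be $nN$, and the bound then exceeds the trivial $N-1$. A more informative benchmark is the shortest proof of the recommendation for the problem at hand, as used for databases (Fagin, Lotem, & Naor, 2003; see Shah & Yu, 2026, for competitive elicitation in voting).

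In this paper, we show that this benchmark can be approached on every problem. We assume that the DM answers without error according to an additive function with strictly increasing partial value functions. Questions may contain fictitious alternatives, an established device in this field (Jacquet-Lagrèze & Siskos, 2001; Köksalan, Karwan, & Zionts, 1984). If some $C$ questions make an alternative necessarily best, our procedure achieves the same with $O(n^2(C+1)\log n\log^2N)$ questions in expectation, without knowing $C$. We also prove an approximate counterpart for ranking, and lower bounds on the overhead (Section 2). We then determine, up to logarithmic factors, the worst-case number of questions needed for choice after Gaussian perturbation of the evaluations (Section 3). Section 4 discusses the scope of the results.

## 2. Analysis of elicitation with the general additive value model

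A *profile* is any point of $\mathbb R^n$, $n\ge2$. The alternatives form a set $M$ of $N\ge2$ profiles, not necessarily Pareto-optimal. Let $\mathscr U$ be the set of functions

$$v(X)=\sum_{i=1}^n v_i(X_i)$$

with non-decreasing $v_i:\mathbb R\to\mathbb R$, and let $\mathscr U_+$ consist of those with all $v_i$ strictly increasing. The DM has an unknown value function $u\in\mathscr U_+$, and $u^*=\max_{A\in M}u(A)$.

A *question* is a pair of profiles $X,Y$. Its answer says which of the statements $X\succsim Y$ and $Y\succsim X$ are true under $u$. For a set $P$ of true statements, $\mathscr U^P$ is the set of $v\in\mathscr U$ that satisfy them. We say that $X\succsim Y$ is *inferred* from $P$ if $v(X)\ge v(Y)$ for all $v\in\mathscr U^P$. The *ranking* of $r$ profiles is the set of all true statements among them. It follows by transitivity from $O(r\log r)$ questions.

**Definition 1.** A set of questions is *decisive* if, for some $A\in M$, all statements $A\succsim B$ with $B\in M$ are inferred from the answers. The least size of a decisive set is $C=C(M,u)$. A *procedure* selects questions adaptively, possibly at random, and stops only when they are decisive.

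Every method that always returns a best alternative must stop in this way. Indeed, if $P$ is the set of answers and $v\in\mathscr U^P$, then $v+\varepsilon u\in\mathscr U_+$ gives exactly the same answers as $u$ for every $\varepsilon>0$. Thus no such method asks fewer than $C(M,u)$ questions.

All implied constants below are absolute. We use the inequalities of Hoeffding, McDiarmid and Pinsker (Boucheron, Lugosi, & Massart, 2013), and the following fact (Devroye, Györfi, & Lugosi, 1996, Chapter 13).

**Fact 1.** As $f$ ranges over a vector space of dimension at most $d$ of real functions on $m$ points, there are at most $(m+1)^d$ different sets $\{f>0\}$.

Like Lemma 1 of Spliet and Tervonen (2014), our first lemma modifies a value function where the statements do not constrain it.

**Lemma 1.** *Let $P$ be a set of true statements. For each $i$, let $\tau_i:\mathbb R\to\mathbb R$ be non-decreasing and fix the $i$th evaluation of every profile in $P$. Put $\tau(X)=(\tau_1(X_1),\dots,\tau_n(X_n))$. Then $u\circ\tau\in\mathscr U^P$.*

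**Proof.** Each $u_i\circ\tau_i$ is non-decreasing, and $u\circ\tau$ equals $u$ on the profiles in $P$. □

We use this freedom to compare an unknown set of questions with a grid computed from the evaluations alone.

**Definition 2.** Let $\emptyset\ne V\subseteq M$ and let $k\ge1$ be an integer. Sort the evaluations of $V$ on attribute $i$ increasingly. Let $G_i$ contain those in positions $1$ and $\lceil j|V|/k\rceil$, $j=1,\dots,k$, together with the $k-1$ points that divide their range into equal parts. The *$k$-grid of $V$* is $G=G_1\times\dots\times G_n$, and a *cell* is an open interval between consecutive points of some $G_i$. For $B\in V$, the profiles $B^+$ and $B^-$ are obtained by rounding every evaluation up and down to the grid, respectively. We call $B$ *overrated* if $u(B^+)>u^*$.

Note that $|G_i|\le2k$. A cell contains the evaluations of fewer than $|V|/k$ members of $V$, and its length is at most $1/k$ times the range.

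**Lemma 2.** *At most $2n(C+1)|V|/k$ members of $V$ are overrated.*

**Proof.** Let $P$ be the answers to $C$ decisive questions, and let $A$ be as in Definition 1. Let $L_i$ contain the $i$th evaluations of $A$ and of the profiles in $P$, and also $\max_{B\in M}B_i$. Then $|L_i|\le2C+2$. Let $\tau_i$ round up to $L_i$ on $(-\infty,\max L_i]$ and be the identity elsewhere. By Lemma 1,

$$u(\tau(B))\le u(\tau(A))=u^*\qquad\text{for all }B\in M.$$

An overrated $B$ therefore satisfies $B_i\le\tau_i(B_i)<B_i^+$ for some $i$, so $B_i$ lies in a cell that contains a point of $L_i$. There are at most $n(2C+2)$ such cells, and each accounts for fewer than $|V|/k$ alternatives. □

The next two lemmas show that inference on a grid is plentiful. They adapt the pigeonhole and symmetry arguments of Kane et al. (2017), in the conic form used by Cohen-Addad et al. (2025). Put

$$a=4+\lceil2\log_2n\rceil,\qquad \kappa=2nka.$$

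**Lemma 3.** *For any $X^0,\dots,X^\kappa$ in a $k$-grid, there are $t\in\{1,\dots,\kappa\}$ and $c_1,\dots,c_{t-1}\ge0$ such that every additive $v$ satisfies*

$$v(X^0)-v(X^t)=\sum_{j=1}^{t-1}c_j\,[v(X^{j-1})-v(X^j)].\tag{1}$$

**Proof.** Let $D=2nk$. Encode a grid profile $X$ by the vector $\phi(X)\in\{0,1\}^D$ that marks its $n$ evaluations, so that additive functions are linear in $\phi$. Put $d_j=\phi(X^{j-1})-\phi(X^j)$.

Suppose that coordinate $\ell$ equals one in $m_\ell$ of the vectors $\phi(X^j)$. In any subset sum of the $d_j$, this coordinate is an integer in $[-m_\ell,m_\ell]$. As $\sum_\ell m_\ell=n(\kappa+1)\le2n\kappa$, the number of different subset sums is at most

$$\prod_\ell(1+2m_\ell)\le(1+4na)^D<2^{aD}=2^\kappa.$$

Here we used $1+4na\le1+4n(2n+3)<16n^2\le2^a$. Two subsets therefore have the same sum, and $\sum_je_jd_j=0$ for a non-zero $e\in\{-1,0,1\}^\kappa$. Changing sign if needed, let its last non-zero entry be $e_t=-1$. Then

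$$\phi(X^0)-\phi(X^t)=\sum_{j\le t}d_j=\sum_{j<t}(1+e_j)d_j.\qquad\square$$

**Lemma 4.** *Fix $Z$ in a $k$-grid, and draw $X,X^1,\dots,X^r$ independently from any distribution on the grid. The probability that $Z\succsim X$ is true but not inferred from the ranking of $Z,X^1,\dots,X^r$ is at most $\kappa/r$. The same holds for $X\succsim Z$.*

**Proof.** Call one of the $r+1$ draws, say $Y$, *exceptional* if $Z\succsim Y$ is true but not inferred from the ranking of $Z$ and the other draws. Suppose that $\kappa$ draws are exceptional. List them after $Z$ in non-increasing order of value. By (1), the statement for one of them is inferred from the ranking of its predecessors, a contradiction. By symmetry, $X$ is exceptional with probability at most $\kappa/(r+1)$. For $X\succsim Z$, use non-decreasing order. □

### 2.1. Choice

The sieve of Cohen-Addad et al. (2025) removes alternatives that are inferred to be no better than a sampled one. After upward rounding, this may remove nothing, as every rounded profile may be better than every real alternative seen so far. We instead remove alternatives against a rounded threshold. Lemma 2 will ensure that a best alternative, although not yet found, is at least as good as that threshold.

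**Procedure R.** Put $T=\lceil8\ln(16N)\rceil$. For $k=1,2,4,\dots$, make the following *attempt*.

1. Set $V=M$, and let $W$ contain one arbitrary alternative.
2. While $|V|>nk$, and for at most $T$ rounds, do the following.
   - (a) Form the $k$-grid $G$ of $V$. Let $V'$ be a largest of the two sets $V\cap G$ and $V\setminus G$.
   - (b) Draw $2T+1$ members of $V'$, uniformly and independently. Among their upper roundings, find a profile $Z$ of median value, the *threshold* of the round. If $V'\subseteq G$, then $Z\in M$, and we add it to $W$.
   - (c) Draw $4\kappa$ further members of $V'$ in the same way, and rank their upper roundings together with $Z$.
   - (d) Remove from $V$ every $B\in V'$ for which $Z\succsim B^+$ is inferred from this ranking.
3. If $|V|\le nk$, find a best member $A$ of $V\cup W$ by direct comparisons, and compare it with every threshold of this attempt. If $A\succsim Z$ for all of them, stop and return $A$. In all other cases, start the next attempt.

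**Lemma 5.** *Procedure R stops with a decisive set of questions, in polynomial time and after $O(N\log n\log^2N)$ questions. Suppose that $k_0\ge1$ has the following property: for all $k\ge k_0$ and all $V\subseteq M$ with $|V|>nk$, at most $|V|/8$ members of $V$ are overrated. Then the expected number of questions is $O(nk_0\log n\log^2N)$.*

**Proof.** At termination, $A\succsim B$ is inferred for every $B\in V$. Every removed $B$ has an inferred chain $A\succsim Z\succsim B^+\succsim B$. The questions are thus decisive.

An attempt with $nk\ge N$ has no rounds and stops after $N-1$ questions. Otherwise $\log\kappa=O(\log N)$. A round takes $O(T)$ questions for the median (Blum et al., 1973) and $O(\kappa\log\kappa)$ for the ranking. Each attempt therefore takes $O(nk\log n\log^2N)$ questions. Each test in step 2(d) is a linear program with $O(nk)$ variables and coefficients in $\{-1,0,1\}$. This proves the first claim.

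We next show that an attempt with $k\ge k_0$ stops with probability at least $7/8$. Consider a round, and let $B$ be a further uniform member of $V'$. By symmetry among $2T+2$ draws, $u(Z)\ge u(B^+)$ with probability at least $1/2$. By Lemma 4, $B$ is removed with probability at least $1/2-1/4$. The round thus removes at least $|V'|/4\ge|V|/8$ alternatives in expectation. Hence the probability that $|V|>nk$ after $T$ rounds is at most $N(7/8)^T\le1/16$.

At most a quarter of $V'$ is overrated, so Hoeffding's inequality gives $\Pr[u(Z)>u^*]\le e^{-T/4}$ in each round. As $T\ge28$, the probability that this happens in any round is at most $Te^{-T/4}\le1/16$.

Suppose that neither failure occurs. If a best alternative $B$ is removed against a threshold $Z$, then

$$u^*=u(B)\le u(B^+)\le u(Z)\le u^*.$$

Strict monotonicity gives $B=B^+$. Thus $V'\subseteq G$ in that round, and $Z$ is a best alternative that was added to $W$. So $V\cup W$ contains a best alternative in any case. It follows that $u(A)=u^*$, and the test in step 3 succeeds.

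The cost bound doubles from one attempt to the next, while attempts with $k\ge k_0$ fail with probability at most $1/8$. Summing the geometric series proves the second claim. □

**Theorem 1.** *For every $M$ and every $u\in\mathscr U_+$, Procedure R returns, in polynomial time, an alternative that is necessarily preferred to all others. Its expected number of questions is*

$$O\big(n^2\,(C(M,u)+1)\,\log n\,\log^2N\big).$$

**Proof.** By Lemma 2, Lemma 5 applies with $k_0=16n(C+1)$. □

The theorem needs no distribution on the alternatives, no smoothness of $u$, and no gap between the two best values.

### 2.2. Ranking

We now turn to the amount of inferences. Let $\mathscr N(P)$ be the necessary relation, that is, the set of $(A,B)\in M^2$ for which $A\succsim B$ is inferred from $P$. One ranking task approximately reproduces the inferences of all short questionnaires at once.

**Theorem 2.** *Given $M$, an integer $q\ge0$ and $\delta\in(0,1)$, one can draw a list of $O(n^2(q+1)\delta^{-3}\log n)$ profiles without consulting the DM, such that for every $u\in\mathscr U_+$ its ranking $P^*$ satisfies*

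$$\mathbb E\,\max_P|\mathscr N(P)\setminus\mathscr N(P^*)|\le\delta N^2.$$

*The maximum is over the answers $P$ to all sets of at most $q$ questions.*

**Proof.** Use the $k$-grid of $M$ with $k=\lceil3n(4q+1)/\delta\rceil$, and let

$$R=\{(A,B)\in M^2:u(A^-)\ge u(B^+)\}.$$

Fix $P$. Set aside the pairs $(A,B)$ for which some $A_i$ or $B_i$ shares a cell with the $i$th evaluation of a profile in $P$. Also set aside those for which $A_i$ and $B_i$ share a cell for some $i$. Together these are at most $(4q+1)nN^2/k\le\delta N^2/3$ pairs.

For any other pair, let $\tau_i$ send the cell of $A_i$, if there is one, to its lower endpoint. Let it send the cell of $B_i$, if there is one, to its upper endpoint, and fix all other points. Lemma 1 applies, with $\tau(A)=A^-$ and $\tau(B)=B^+$. So if the pair is in $\mathscr N(P)$, it is in $R$. Hence

$$|\mathscr N(P)\setminus R|\le\delta N^2/3\qquad\text{for every }P.\tag{2}$$

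Let $\nu$ be the distribution of a uniform alternative rounded in a uniformly chosen direction. Put $s=\lceil24/\delta\rceil$. The list consists of $s$ *pivots* and $s^2\kappa$ further profiles, all drawn independently from $\nu$.

Let $X,Y$ be two more independent draws. Order them and the pivots by value, breaking ties at random. They are adjacent with probability $2/(s+2)$. If they are not adjacent and $X\succsim Y$ is true, then $X\succsim Z\succsim Y$ for some pivot $Z$. Applying both parts of Lemma 4 to each pivot gives

$$\Pr[X\succsim Y\text{ is true but not inferred from }P^*]\le\frac2s+2s\cdot\frac{\kappa}{s^2\kappa}=\frac4s.$$

For each $(A,B)$, the two draws select $A$ rounded down and $B$ rounded up with probability $1/(4N^2)$. Moreover, an inference of $A^-\succsim B^+$ yields one of $A\succsim B$. Therefore $\mathbb E|R\setminus\mathscr N(P^*)|\le16N^2/s\le2\delta N^2/3$. Combine this with (2). □

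### 2.3. Lower bounds on the overhead

The overhead in Theorem 1 must grow with $N$, and at least as a power of $n$. To make step functions strictly increasing, we add $\psi(X)=(\pi n)^{-1}\sum_i\arctan X_i$, whose values lie in $(-\frac12,\frac12)$.

**Proposition 1.** *For $n=2$ and each $N$, there is a set $M$ on which every procedure asks at least $\log_3N$ questions in expectation for some $u\in\mathscr U_+$ with $C(M,u)\le2$.*

**Proof.** Let $A^j=(j,N+1-j)$ for $j=1,\dots,N$. Under

$$u(X)=\mathbf 1[X_1\ge j]+\mathbf 1[X_2\ge N+1-j]+\psi(X),$$

the unique best alternative is $A^j$, and comparing it with $(j-1,N)$ and $(N,N-j)$ is decisive. For any fixed random choices of the procedure, the $N$ values of $j$ lead to different leaves of a ternary tree. Their average depth is at least $\log_3N$. □

**Proposition 2.** *For every sufficiently large odd $n$, there is a set $M$ with $N\le n^2$ on which every procedure asks $\Omega(n^{1/3}/\log n)$ questions in expectation for some $u\in\mathscr U_+$ with $C(M,u)\le2$.*

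**Proof.** Write $n=2m+1$, and name the attributes $0$ and $(\ell,\pm)$, $\ell=1,\dots,m$. For a small constant $c>0$, put

$$q=\Big\lfloor\frac{c\,m^{1/3}}{\ln m}\Big\rfloor,\qquad g=\lceil q\log_2(2m+1)\rceil+1,\qquad\mu=4\sqrt{\ln m},\qquad h=2\mu g.$$

For $\xi\in\{+,-\}^m$, let $I(\xi)=\{(\ell,\xi_\ell):\ell\le m\}$. Say that a list $a_1,\dots,a_q\in\{-1,0,1\}^{2m}$ *covers* $\xi$ if some vector in its span has at least $g$ positive coordinates, all in $I(\xi)$. By Fact 1, a given list covers a uniform $\xi$ with probability at most $(2m+1)^q2^{-g}\le1/2$. There are $3^{2mq}<2^{4mq}$ lists. Hence some set $\Xi$ of at most $4mq$ sign vectors is not entirely covered by any list.

Let $A$ equal zero on attribute $0$ and one elsewhere. For $\xi\in\Xi$, let $B^\xi$ equal zero on $I(\xi)$ and one elsewhere. These profiles form $M$. For $w\in\mathbb R^{2m}$, put

$$u_w(X)=h\,\mathbf 1[X_0\ge1]+\sum_{i\ne0}w_i\,\mathbf 1[X_i\ge1]+\psi(X).$$

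The answer to the $j$th question depends on $w$ only through $\langle a_j,w\rangle$, where $a_j\in\{-1,0,1\}^{2m}$ is determined by the question. Call $w$ *typical* if all its coordinates lie in $[\mu/2,3\mu/2]$. For typical $w$ and large $m$, the unique best alternative is $A$.

Suppose that $q$ questions are decisive for a typical $w$, and let $\xi\in\Xi$. Every $w'\ge0$ with the same $q$ inner products gives a compatible function, so it satisfies $\sum_{i\in I(\xi)}w'_i\ge h-1$. By linear programming duality, some $f$ in the span of the $a_j$ satisfies $f\le\mathbf 1_{I(\xi)}$ and $\langle f,w\rangle\ge h-1$. This $f$ has at least $(h-1)/(3\mu/2)\ge g$ positive coordinates, all in $I(\xi)$. The list thus covers all of $\Xi$, a contradiction. Hence $C(M,u_w)>q$.

Let $y_\ell$ be the indicator vector of the two attributes $(\ell,\pm)$. For typical $w$, we have $C(M,u_{w+hy_\ell})\le2$. Indeed, $A$ is then preferred to both profiles that equal zero on one of these two attributes and one elsewhere, and each $B^\xi$ is dominated by one of them.

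It remains to show that these two situations are hard to distinguish. The argument is familiar from adaptive sensing (Arias-Castro, Candès, & Davenport, 2013). Let $w$ have independent normal coordinates with mean $\mu$ and variance one, so that it is typical with probability $1-o(1)$. Run the procedure for at most $q$ questions, abandoning it if no member of $\mathscr U_+$ gives the answers. Let $Q_0$ be the joint law of its random choices and the inner products when the weights are $w$. Let $Q_\ell$ be that law when they are $w+hy_\ell$.

Successive orthonormalization of the $a_j$ gives vectors $b_j$ of length one or zero, each determined by the past. The chain rule for relative entropy yields

$$\sum_{\ell=1}^m\mathrm{KL}(Q_0\|Q_\ell)=\frac{h^2}2\,\mathbb E_{Q_0}\sum_j\sum_\ell\langle b_j,y_\ell\rangle^2\le h^2q=O(c^3m).$$

For small $c$, Pinsker's inequality gives an $\ell$ such that $Q_0$ and $Q_\ell$ have total variation distance at most $1/4$. The procedure finishes within $q$ questions with probability $o(1)$ under $Q_0$, and hence at most $1/4+o(1)$ under $Q_\ell$. So for some typical $w$, it asks more than $q$ questions on $u_{w+hy_\ell}$ with probability at least $1/2$. □

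Fictitious alternatives cannot be dropped from Theorem 1, even if the benchmark is also restricted to real alternatives.

**Proposition 3.** *For $n=4$ and even $N\ge10$, there is a set $M$ with the following property. Every procedure that compares only members of $M$ asks $\Omega(N)$ questions in expectation for some $u\in\mathscr U_+$ for which one such question is decisive.*

**Proof.** Write $N=2m$. The alternatives are $A=(m,m,1,1)$, $Y=(2m,2m,0,0)$, and

$$X^j=(j,m-j,1,0),\qquad B^j=(m+j,2m-j,0,1),\qquad j=1,\dots,m-1.$$

Define functions in $\mathscr U_+$ by

$$u_\alpha(x)=x_1+x_2+\alpha x_3+10mx_4,\qquad u_{\alpha,\ell}(x)=u_\alpha(x)+\tfrac12\max\{0,1-|x_1-\ell|\}.$$

All $u_\alpha$ with $m<\alpha<3m$ give the same ranking: first $A$, then the tied $B^j$, then $Y$, then the tied $X^j$. The function $u_{m+1/4,\,m+j}$ only moves $B^j$ to the top. So under $u_\beta$, with $\beta=3m-\frac14$, a decisive set involves every $B^j$ and has at least $(m-1)/2$ questions.

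The function $u_{\beta,j}$ only moves $X^j$ above $Y$. Every $v\in\mathscr U$ compatible with $X^j\succsim Y$ satisfies

$$v(A)\ge v(j,m-j,1,1)\ge v(2m,2m,0,1).$$

The last profile dominates $Y$ and every $B^l$, and $A$ dominates every $X^l$. This one question is therefore decisive.

The first $t=\lfloor(m-1)/4\rfloor$ questions asked under $u_\beta$ involve at most half of the $X^j$. For uniform $j$, the procedure thus asks these same $t$ questions under $u_{\beta,j}$ with probability at least $1/2$. □

## 3. Randomly perturbed problems

Theorem 1 is a relative guarantee. For an absolute one, we use the smoothed analysis of Spielman and Teng (2004). Start from any $N$ *base points* in $[0,1]^n$, and obtain $M$ by adding independent centered normal noise of standard deviation $\sigma\in(0,1]$ to every evaluation. The value function is not perturbed. Put $\lambda=\ln(nN)\ge\ln4$, and let $\mathbf 1$ be the all-ones profile.

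**Theorem 3.** *For any base points, the following holds with probability at least $1-1/N$ over the noise. For all $u\in\mathscr U_+$ simultaneously, the expected number of questions asked by Procedure R is*

$$O\big(\lambda^5\min\{N,\;n^{3/2}/\sigma\}\big).$$

**Proof.** The bound in terms of $N$ follows from Lemma 5. For the other bound, put

$$b=3\sigma\sqrt\lambda,\qquad\eta=\frac{\sigma}{\sqrt{2n\lambda}},\qquad K=\Big\lceil\frac{1+2b}\eta\Big\rceil+3,\qquad s=\lceil nK\lambda\rceil.$$

All evaluations lie in $[-b,1+b]$, except with probability at most $2nNe^{-9\lambda/2}\le1/(2N)$.

Let $\Lambda=\{-b+j\eta:0\le j<K\}$. Let $\lfloor X\rfloor$ round every evaluation down to $\Lambda$, sending evaluations below $-b$ to $-b$. Given profiles $X^1,\dots,X^N$, call an index set *separable* if it equals $\{j:v(\lfloor X^j\rfloor)>0\}$ for some additive $v$. By Fact 1, there are at most $(N+1)^{nK}\le e^s$ separable sets.

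For an index set $J$ of size $s$, let $F_J$ be the event that $J$ is separable in $M$. Let $E_J$ be the event that $J$ is separable after its alternatives are shifted by $2\eta\mathbf 1$. This shift has total squared length $4\eta^2ns=2\sigma^2s/\lambda$. The likelihood ratio $L$ of the shifted to the original Gaussian law therefore satisfies $\mathbb EL^\lambda=e^{(\lambda-1)s}$. Applying Hölder's inequality twice,

$$\sum_{|J|=s}\Pr(E_J)\le e^s\sum_{|J|=s}\Pr(F_J)^{1-1/\lambda}\le e^sN^{s/\lambda}\Big(\sum_{|J|=s}\Pr(F_J)\Big)^{1-1/\lambda}\le e^{3s}.\tag{3}$$

Suppose that all evaluations lie in $[-b,1+b]$ and that, for some $u\in\mathscr U_+$, at least $55s$ alternatives satisfy $u(B+\eta\mathbf 1)>u^*$. Every $B\in M$ then has $\lfloor B\rfloor\le B$ and $\lfloor B+2\eta\mathbf 1\rfloor\ge B+\eta\mathbf 1$. Taking $v=u-u^*$ shows that $E_J$ occurs for every set $J$ of $s$ of those alternatives. There are at least $\binom{55s}s\ge55^s>e^{4s}$ such sets. By (3) and Markov's inequality, this has probability at most $e^{-s}\le1/(2N)$.

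Outside the two exceptional events, let $k\ge k_0=\max\{K,440s/n\}$ and $|V|>nk$. The cells of the $k$-grid have length at most $\eta$, so $B^+\le B+\eta\mathbf 1$. For every $u$, fewer than $55s\le|V|/8$ members of $V$ are thus overrated. Lemma 5 applies with $k_0=O(\sqrt n\,\lambda^2/\sigma)$. □

This rate is optimal up to logarithmic factors, even for an analyst who knows $u$.

**Theorem 4.** *There is a constant $c>0$ such that, for all $n,N\ge2$ and $\sigma\in(0,1]$, some base points and some $u\in\mathscr U_+$ satisfy*

$$C(M,u)+1\ge c\,\lambda^{-5}\min\{N,\;n^{3/2}/\sigma\}$$

*with probability at least $3/4$ over the noise.*

**Proof.** Put $m=\lfloor n/2\rfloor$, $c_1=1/2000$ and

$$K=\min\Big\{N,\Big\lfloor\frac{c_1\sqrt n}{\sigma\lambda^{3/2}}\Big\rfloor\Big\}.$$

If $K<4$, then either $N<4$ or $n^{3/2}/\sigma\le(\sqrt n/\sigma)^3=O(\lambda^{9/2})$, and the claim is trivial. Otherwise, put

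$$t=\ln(32mK)\le3\lambda,\qquad p=\Big\lfloor\min\Big\{\frac{mK}4,\frac N{64t^3}\Big\}\Big\rfloor.$$

As $p+1=\Omega(\lambda^{-3}\min\{N,n^{3/2}/\sigma\})$, it suffices to show that $2C+1>p$. We may assume $p\ge1$.

*Construction.* Independently for each base point and each $i\le m$, draw $\ell$ uniformly from $\{1,\dots,K\}$. Give attributes $i$ and $m+i$ the evaluations $\ell/K$ and $1-\ell/K$. A remaining attribute receives zero. With $\rho(x)=\lfloor Kx+\frac12\rfloor$, define

$$u(X)=\sum_{i\le2m}\rho(X_i)+\frac{c_1}\lambda\,\psi(X).$$

For an alternative with noise terms $\gamma_i$, the sum equals $mK+\sum_{i\le2m}\rho(\gamma_i)$. Each $\rho(\gamma_i)$ is symmetric and satisfies $|\rho(\gamma_i)|\le2K|\gamma_i|$. Hence $\mathbb Ee^{\theta\rho(\gamma_i)}\le e^{2K^2\sigma^2\theta^2}$ for all $\theta$. The sum thus differs from $mK$ by more than $6K\sigma\sqrt{n\lambda}$ with probability at most $2e^{-9\lambda/2}$. So with probability at least $7/8$,

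$$u(A)-u(B)\le13c_1n/\lambda\qquad\text{for all }A,B\in M.\tag{4}$$

*Directions left free by $p$ profiles.* Let $\chi(X)\in\mathbb R^{mK}$ have $m$ blocks, block $i$ being the unit vector indexed by $\rho(X_i)$ modulo $K$. For the alternatives in $M$, all blocks are independent and uniform. Fix a subspace $H$ spanned by $p$ vectors of the form $\chi(X)$, repetitions allowed, and put

$$f_H(y)=\max\{\langle z,y\rangle:z\perp H,\ \|z\|_\infty\le1\}\ge0.$$

Let $\Pi$ be the orthogonal projection onto the vectors that are orthogonal to $H$ and sum to zero in every block. Its rank is at least $mK-m-p\ge mK/2$. For $y=\chi(B)$, we have $\|\Pi y\|_2^2\le m$ and

$$\mathbb E\|\Pi y\|_2^2=\operatorname{rank}(\Pi)/K\ge m/2.$$

Coordinate $j$ of $\Pi y$ is a sum of independent centered terms of absolute value at most one, with total variance $\Pi_{jj}/K\le1/4$. As $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb Ee^{\pm(\Pi y)_j}\le2$. Hence $\Pr[\|\Pi y\|_\infty>t]\le4mKe^{-t}=1/8$. Taking $z=\Pi y/t$ outside this event gives $\mathbb Ef_H(y)\ge3m/(8t)$.

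Changing one block changes $f_H(y)$ by at most two. By McDiarmid's inequality,

$$\Pr[f_H(y)\le m/(8t)]\le e^{-m/(32t^2)}.$$

There are at most $K^{mp}$ subspaces $H$, and $K^{mp}e^{-Nm/(32t^2)}\le e^{-mpt}\le1/8$. So with probability at least $7/8$,

$$\text{every such }H\text{ has a }B\in M\text{ with }f_H(\chi(B))>m/(8t).\tag{5}$$

*Conclusion.* Assume (4) and (5). Consider any $A\in M$ and any $q$ questions with $2q+1\le p$. Let $H$ be spanned by the $\chi$-vectors of $A$ and of the profiles in the questions. Take $B$ from (5) with its maximizing $z$, and put

$$v(X)=u(X)+\tfrac12\langle z,\chi(X)\rangle.$$

The added term changes only where $\rho$ jumps by one, and it changes by at most one, so $v\in\mathscr U$. Moreover, $v$ equals $u$ on $A$ and on all profiles in the questions. Yet

$$v(B)-v(A)>\frac m{16t}-\frac{13c_1n}\lambda\ge\Big(\frac1{144}-\frac{13}{2000}\Big)\frac n\lambda>0.$$

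The questions are thus not decisive, and $2C+1>p$. This holds with probability at least $3/4$ over the base points and the noise together, and hence over the noise for some fixed base points. □

## 4. Discussion

The freedom that blocks inferences in the analysis of Spliet and Tervonen (2014) also limits an ideal analyst. If a few statements settle the choice, most alternatives can be rounded up to a coarse grid without overtaking the best one. On a coarse grid, additivity produces many inferences. For a fixed number of attributes, this brings elicitation within a factor $O(\log^2N)$ of the shortest possible interview. With fixed $n$ and a fixed amount of Gaussian noise, the number of questions is itself polylogarithmic in $N$ with high probability.

These results do not contradict experiments on small problems. We have not optimized the constants, and for a few dozen alternatives the $N-1$ direct comparisons are cheaper than our bounds. The guarantees assume an exactly additive DM who answers without error, also about fictitious alternatives. Theorem 2 allows the loss of $\delta N^2$ pairs and does not promise a complete ranking.

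Two questions remain open. Up to logarithmic factors, the optimal overhead for choice lies between $n^{1/3}$ and $n^2$, and we do not know its exponent. Also, Proposition 3 rests on a specially structured problem. It does not rule out a bound polynomial in $n$, $1/\sigma$ and $\log N$ for perturbed problems when only real alternatives may be compared.

## References

Arias-Castro, E., Candès, E. J., & Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory, 59*, 472–481.

Blum, M., Floyd, R. W., Pratt, V., Rivest, R. L., & Tarjan, R. E. (1973). Time bounds for selection. *Journal of Computer and System Sciences, 7*, 448–461.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities*. Oxford University Press.

Branke, J., Corrente, S., Greco, S., & Gutjahr, W. (2017). Efficient pairwise preference elicitation allowing for indifference. *Computers & Operations Research, 88*, 175–186.

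Ciomek, K., Kadziński, M., & Tervonen, T. (2017). Heuristics for selecting pair-wise elicitation questions in multiple criteria choice problems. *European Journal of Operational Research, 262*, 693–707.

Cohen-Addad, V., d'Orsi, T., Gupta, A., Guruganesh, G., Lee, E., Paes Leme, R., Panigrahi, D., Pittu, M. R., Schneider, J., & Woodruff, D. P. (2025). Combinatorial optimization using comparison oracles. arXiv:2511.15142.

Devroye, L., Györfi, L., & Lugosi, G. (1996). *A probabilistic theory of pattern recognition*. Springer.

Fagin, R., Lotem, A., & Naor, M. (2003). Optimal aggregation algorithms for middleware. *Journal of Computer and System Sciences, 66*, 614–656.

Greco, S., Mousseau, V., & Słowiński, R. (2008). Ordinal regression revisited: Multiple criteria ranking using a set of additive value functions. *European Journal of Operational Research, 191*, 415–435.

Jacquet-Lagrèze, E., & Siskos, Y. (2001). Preference disaggregation: 20 years of MCDA experience. *European Journal of Operational Research, 130*, 233–245.

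Kane, D. M., Lovett, S., Moran, S., & Zhang, J. (2017). Active classification with comparison queries. In *Proceedings of the 58th IEEE Symposium on Foundations of Computer Science* (pp. 355–366).

Köksalan, M., Karwan, M. H., & Zionts, S. (1984). An improved method for solving multiple criteria problems involving discrete alternatives. *IEEE Transactions on Systems, Man, and Cybernetics, 14*, 24–34.

Shah, N., & Yu, Z. (2026). The art of calling the winner by asking just enough questions: Competitive preference elicitation with next-best queries. arXiv:2608.29087.

Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM, 51*, 385–463.

Spliet, R., & Tervonen, T. (2014). Preference inference with general additive value models and holistic pair-wise statements. *European Journal of Operational Research, 232*, 607–612.
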